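# Obligations with Several Independent Costs: An Acyclicity Dichotomy for Metric Interval Temporal Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric Interval Temporal Logic (MITL) is decidable because the obligations raised by a nonsingular time constraint can be merged into boundedly many. We study operators that constrain several quantities at once, as in "answer within 10 time units, having earned at least 5". The quantities, called costs, are non-decreasing and evolve independently. All intervals are nonsingular, and the semantics is pointwise over infinite words.

A formula determines a directed graph on its real-valued costs, recording which lower bounds are set against which upper bounds. Consider any extension of MITL obtained by choosing which combinations of bounds Until and dual Until may carry, with the constants left free and written in binary. We prove that satisfiability is EXPSPACE-complete if the resulting graph is acyclic, and undecidable otherwise. Even in the acyclic case, a formula need not have an equivalent automaton with clocks. Our procedure instead retimes a model, one cost after another, until its obligations can be merged.

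## 1 Introduction

Metric Temporal Logic attaches an interval to each Until operator and asks that the time spent waiting for the witness lie in it. Satisfiability over infinite timed words is undecidable [16]. Forbidding singular intervals gives MITL, for which the problem is EXPSPACE-complete [3]. Bouyer, Srivathsan and Vishwanath [6] recently gave a direct account of this gap. Each position where a formula is asserted raises an obligation. When the interval has positive length, nearby obligations can share witnesses, so only boundedly many have to be remembered.

Time is often not the only quantity in a requirement. The formula

$$\mathbf G\,\big(\mathit{req}\to \mathbf F_{\mathsf{time}\le 10,\ \mathsf{energy}\le 4,\ \mathsf{reward}\ge 5}\ \mathit{ack}\big)\tag{1}$$

asks for one answer that meets three bounds together. Does nonsingularity still give decidability for such operators?

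We answer this question for any finite number of non-decreasing costs, each real-valued (*dense*) or integer-valued (*discrete*). *The costs are independent: no rate ties one to another, and any of them may pause. We use nonsingular intervals and the pointwise semantics over infinite words.*

The answer depends on a graph over the dense costs. An Until with a positive lower bound on $k$ and an upper bound on another cost $k'$ contributes an edge $k\to k'$. A dual Until with the same bounds contributes the opposite edge.

- If the graph of a formula is acyclic, satisfiability and model checking against automata with clocks on these costs are in EXPSPACE. They are in PSPACE for unary constants and paths of bounded length (Theorem 6.1). With one dense cost, these are the bounds of [6].
- Every choice of operator shapes that allows a cycle gives an undecidable extension of MITL, when the constants are part of the input. So acyclicity is the exact border for these extensions (Theorem 7.3).
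- If negation is unrestricted, adding any one fixed operator that contributes an edge already causes undecidability (Corollary 7.4).

For instance, add positive occurrences of the operator in (1) to MITL, with all three costs dense and an arbitrary left argument for the Until. Satisfiability and validity remain decidable, but entailment between two formulas is undecidable.

Section 2 fixes the definitions, and Section 3 discusses earlier work and our approach. Section 4 introduces obligations, Section 5 bounds their number by retiming, and Section 6 derives the algorithm. Section 7 treats cycles. Proofs are in the appendices.

## 2 Preliminaries

Fix a finite nonempty set $K$ of *costs*, each declared dense or discrete. A *cost word* is an infinite sequence $w=(a_1,\tau_1)(a_2,\tau_2)\cdots$. Each $a_i$ is a set of propositions. The vectors $\tau_i\in\mathbb R_{\ge0}^K$ are non-decreasing in every coordinate and integral on discrete costs. The *distance* from $i$ to $j\ge i$ is $\tau_j-\tau_i$.

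A *lower test* has the form $k\ge c$ or $k>c$, and an *upper test* has the form $k\le c$ or $k<c$, with $k\in K$ and $c\in\mathbb N$. The constants $\top,\bot$ count as tests of both kinds. A test is *proper* if it concerns a dense cost and $c\ge1$. We write $T(i,j)$ when the distance from $i$ to $j$ satisfies $T$. For a lower test $P$, an upper test $D$ and $i'\le i\le j\le j'$,

$$P(i,j)\Rightarrow P(i',j')\qquad\text{and}\qquad D(i',j')\Rightarrow D(i,j).\tag{2}$$

A *box* $B$ assigns to each cost $k$ an interval $B(k)$ of positive length with endpoints in $\mathbb N\cup\{\infty\}$. If $k$ is discrete, $B(k)$ must contain an integer. We view $B$ as a conjunction of one lower and one upper test per cost, and omit trivial tests when writing it.

***MITL with costs.*** Formulas are in negation normal form:

$$\varphi::=\top\mid\bot\mid p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\,\mathcal U_B\,\varphi\mid\varphi\,\widetilde{\mathcal U}_B\,\varphi .$$

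The formula $\varphi_1\mathcal U_B\varphi_2$ holds at $i$ if some $j>i$ satisfies $\varphi_2$ and $B(i,j)$, and $\varphi_1$ holds strictly between $i$ and $j$. The formula $\varphi_1\widetilde{\mathcal U}_B\varphi_2$ means $\neg(\neg\varphi_1\,\mathcal U_B\,\neg\varphi_2)$. Other negations are abbreviations, removed by duality. We put $\mathbf X_B\varphi=\bot\,\mathcal U_B\,\varphi$, $\mathbf F_B\varphi=\top\,\mathcal U_B\,\varphi$, $\mathbf G\varphi=\neg\mathbf F\neg\varphi$ and $\Box\varphi=\varphi\wedge\mathbf G\varphi$. A *model* of $\varphi$ is a cost word satisfying it at position 1.

We do not require costs to diverge. Divergence of $k$ is expressed by $\mathbf G\mathbf F_{k\ge1}\top$, and all dense costs diverge in the models built by our reductions. The complexity and undecidability results therefore also hold under a non-Zeno convention.

***The comparison graph.*** The vertices of $\Gamma(\varphi)$ are the dense costs. Suppose $B$ has a proper lower test on $k$ and a proper upper test on $k'\ne k$. Then we call $B$ *mixed*. For each such pair, an occurrence of $\mathcal U_B$ in $\varphi$ contributes the edge $k\to k'$, and an occurrence of $\widetilde{\mathcal U}_B$ contributes $k'\to k$. Negating a formula reverses its graph. The *height* of an acyclic graph is the number of vertices on a longest path.

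An operator is *simple* if it constrains at most one cost. The *shape* of an operator records whether it is $\mathcal U$ or $\widetilde{\mathcal U}$, which costs have a positive lower endpoint, and which have a finite upper endpoint. For a set $S$ of shapes, $\mathrm{MITL}(S)$ allows all simple operators and all operators with a shape in $S$. The graph $\Gamma(S)$ collects the edges that these operators contribute.

***Cost automata.*** A *cost automaton* is a Büchi automaton with finitely many clocks, each attached to one cost. A clock holds the increase of its cost since its last reset, or since position 1. Transitions read $a_i$, compare clocks with natural numbers (equality is allowed), and reset clocks. With one dense cost, these are timed automata [2].

## 3 Existing approaches and overview of our approach

**Merging on a fixed word [6, 7].** Brihaye, Estiévenart and Geeraerts [7] represent a group of obligations by its oldest and youngest members. The rules of [6] merge obligations by comparing ages and guessed waiting times. Both methods, like the translation of [10], preserve the whole language of the formula. We borrow the representation of [7] and the counting argument of [6].

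**Richer constraints on one time line [11, 12, 13].** Logics with freeze quantifiers remain decidable under non-adjacency [12] or suitably unilateral constraints [11]. Open constraints alone are not enough, since interleaving can replace exact copying [13]. Our undecidability proof also copies by interleaving, and follows [8, 16] in reducing from a machine with errors. In [11, 12, 13], all clocks measure the same quantity.

**Several costs or time bases [1, 5, 14, 15].** When costs grow at prescribed rates, model checking a cost extension of Metric Temporal Logic is undecidable outside a small one-clock class [5]. For independent time bases, products of regions give a finite abstraction of automata [1], and there is an event-clock logic whose operators each read one time base [15]. Counting LTL [14] combines several thresholds in one operator, for discrete quantities. We know of no earlier classification of operators that combine several independent dense costs.

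**Our approach.** Consider $\Box(\mathit{req}\to\mathbf F_{\mathsf x\ge1,\,\mathsf y\le1}\,\mathit{ack})$. For $1\le i\le N$, with $N\varepsilon<1$, put a request at $(i\varepsilon,i\varepsilon)$ and an answer at $(1+i\varepsilon,1+i\varepsilon)$. Each answer serves exactly one request, so no witness can be shared. Now raise the $\mathsf x$-coordinate of every answer to $1+N\varepsilon$. The first answer then serves all the requests.

In general, other subformulas put upper bounds on $\mathsf x$, and we cannot stretch it freely. Suppose that these upper bounds are measured from boundedly many positions at a time. We show that $\mathsf x$ can then be retimed so that:

- these upper bounds survive;
- every lower bound that held still holds;
- the lower bounds pending at any moment are met at boundedly many distinct positions.

Unlike digitization [9], this works for any mixture of strict and non-strict tests.

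Obligations with a lower bound on $\mathsf x$ can now be merged. Their upper bounds on $\mathsf y$ are then measured from boundedly many positions, so $\mathsf y$ can be retimed next. The process needs an order of the costs in which every edge goes forward. Along a cycle, the bounds can instead force successive requests to have distinct witnesses, which is enough to copy a counter.

## 4 Obligations

We first reduce each box to two tests.

**Lemma 4.1.** *Every formula is equivalent to one in which each box is the conjunction of one lower test and one upper test. The new formula has the same comparison graph and, with shared subformulas, is computable in polynomial time.*

Assume this form in Sections 4 and 5, and let $M\ge1$ bound the constants. Each temporal subformula $\psi$, with arguments $\varphi_1,\varphi_2$, now comes with a lower test $P$ and an upper test $D$. For an Until, these are the tests of its box. For a dual Until, $P$ negates the upper test of the box and $D$ negates its lower test. Then $\psi$ holds at $i$ exactly under the following condition.

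- **Until:** some $j>i$ satisfies all of $P(i,j)$, $D(i,j)$ and $\varphi_2$, and $\varphi_1$ holds strictly between $i$ and $j$.
- **Dual Until:** every $j>i$ with no $\varphi_1$ strictly between $i$ and $j$ satisfies at least one of $P(i,j)$, $D(i,j)$ and $\varphi_2$.

Both conditions are positive in $P$, $D$, $\varphi_1$ and $\varphi_2$. In both cases, if $P$ and $D$ are proper tests on different costs, the graph has an edge from the cost of $P$ to the cost of $D$.

**Definition 4.2 (Annotation).** An *annotation* of $w$ for $\varphi$ is a sequence $H_1,H_2,\dots$ of sets of subformulas with $\varphi\in H_1$. Each $H_i$ omits $\bot$ and contains only literals true in $a_i$. It contains both arguments of each of its conjunctions, and at least one argument of each of its disjunctions.

A *request* for $\psi$ is a position $i$ with $\psi\in H_i$. We call $\psi$ *honoured* if the condition above holds at every request, with "$\varphi_1$ at $j$" read as $\varphi_1\in H_j$, and likewise for $\varphi_2$.

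A word is a model iff some annotation honours all temporal subformulas. For one direction, take the sets of true subformulas. For the other, structural induction shows that every member of $H_i$ holds at $i$.

**Definition 4.3 (Runs).** Fix an annotated word and a temporal subformula $\psi$. An *obligation* is a pair $(o,r)$ of requests, the oldest and the most recent of a group. We call $o$ its *leader*. A *run for $\psi$* maintains a list of obligations, initially empty. At each position $j$ it takes two steps.

1. It examines each $(o,r)$ in the list.
   - For an Until, the obligation is removed or kept. Removing it requires $P(r,j)$, $D(o,j)$ and $\varphi_2\in H_j$. Keeping it requires $\varphi_1\in H_j$.
   - For a dual Until, at least one of $P(r,j)$, $D(o,j)$ and $\varphi_2\in H_j$ is required. The obligation may be removed if $P(r,j)$ or $\varphi_1\in H_j$.
2. If $j$ is a request, the run either appends $(j,j)$, or *merges* by replacing the last obligation $(o,r)$ with $(o,j)$.

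A run for an Until is *accepting* if every leader eventually leaves the list. Every run for a dual Until is accepting. The *width* of a run is the supremum of the lengths of its lists.

**Lemma 4.4.** *If $\psi$ has an accepting run, then it is honoured.*

To obtain narrow runs, we count how many groups a lower test distinguishes.

**Definition 4.5 (Spread).** For a lower test $P$, let $e(i)$ be the least $j>i$ with $P(i,j)$, or $\infty$ if there is none. The *spread* of $P$ on $w$ is
$$\sup_p\ \big|\{e(i): i\le p<e(i)\}\big|.$$

**Lemma 4.6.** *Let $\psi$ be honoured, with tests $P$ and $D$.*

1. *If $P$ is not proper, its spread is at most $M+1$.*
2. *If $P$ has spread at most $s$, then $\psi$ has an accepting run of width at most $s+1$.*
3. *If $P$ and $D$ are proper tests on the same cost, then $\psi$ has an accepting run of width at most $2M+2$.*

Part 3 is the MITL bound of [6], in the form we need. For proper tests on different costs, the example of Section 3 shows that no bound holds on all words.

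## 5 Reducing obligations by retiming

**Definition 5.1 (Pinning).** A *pinning* is a sequence of sets $L_j\subseteq\{1,\dots,j-1\}$, for $j\ge2$, such that $j-1\in L_j$ and $L_{j+1}\subseteq L_j\cup\{j\}$.

One should read $L_j$ as the positions from which a distance is still being measured at $j$.

**Lemma 5.2 (Retiming).** *Let $0\le x_1\le x_2\le\cdots$ be reals, and let $(L_j)$ be a pinning with $|L_j|\le N$ for all $j$. There are reals $0\le x'_1\le x'_2\le\cdots$ with the following properties.*

- **(R1)** *If $o\in L_j$, then $x'_j-x'_o$ and $x_j-x_o$ compare in the same way with every integer.*
- **(R2)** *For all $i<j$ and $c\in\mathbb Z$, if $x_j-x_i\ge c$ then $x'_j-x'_i\ge c$. The same holds with $>$.*
- **(R3)** *On the new sequence, every lower test with constant at most $M$ has spread at most $2NM+1$.*

The construction is greedy. Each event is placed as late as the pinned positions allow. Property (R2) says that these greedy choices never conflict: they preserve the lower bounds between *all* pairs of positions at once.

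A run evaluates upper tests only from leaders. Pinning the leaders therefore protects it, and we can apply the lemma along the comparison graph.

**Theorem 5.3.** *Let $\Gamma(\varphi)$ be acyclic of height $h$, and let $\mathcal A$ be a cost automaton. Let $n$ exceed the number of temporal subformulas of $\varphi$ plus the number of clocks of $\mathcal A$. If $\mathcal A$ accepts a model of $\varphi$, then it accepts one with an annotation in which every temporal subformula has an accepting run of width at most*
$$W=(4Mn)^{h+1}.$$

## 6 Symbolic computation

An obligation $(o,r)$ needs two clocks. One measures the cost of $D$ since $o$, and the other measures the cost of $P$ since $r$. Runs of bounded width can therefore be guessed by a cost automaton, whose emptiness we check with one region per cost.

**Theorem 6.1.** *Take as input a set $K$ of costs, a cost automaton $\mathcal A$, and a formula $\varphi$ with $\Gamma(\varphi)$ acyclic. Let $n$ be the input length, $M\ge1$ a bound on the constants, and $h$ the height of $\Gamma(\varphi)$. In space $(nM)^{O(h+1)}$, one can decide whether some word accepted by $\mathcal A$ satisfies $\varphi$, and whether all of them do.*

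*Both problems are thus in EXPSPACE. They are in PSPACE when constants are unary and $h$ is bounded.*

Satisfiability and validity are the cases where $\mathcal A$ accepts every word. If time is the only dense cost, the graph has no edges, and the theorem covers all formulas with any number of discrete costs.

Binary constants and long paths each make the problem EXPSPACE-hard.

**Proposition 6.2.** *Satisfiability is EXPSPACE-hard in each of the following cases:*

1. *for any fixed $K$, with simple operators and binary constants;*
2. *with $K$ part of the input, constants in $\{0,1\}$, and a comparison graph that is a path.*

## 7 Cycles

We isolate the configuration of operators that causes undecidability.

**Definition 7.1 (Tight cycle).** Let $k_0,\dots,k_{m-1}$ be distinct dense costs, with $m\ge2$ and indices taken modulo $m$. Let $q\in\mathbb R_{\ge0}^K$ be positive on dense costs, and integral on discrete costs and on each $k_a$. Let $P_a$ and $D_a$ be a lower and an upper test on $k_a$. Both have constant $q(k_a)$, and at least one is strict.

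Operators $O_0,\dots,O_{m-1}$ form a *tight cycle* if each $O_a$ is

$$\mathcal U_B\ \text{ with }B=P_a\wedge D_{a+1}\wedge Z_a,\qquad\text{or}\qquad\widetilde{\mathcal U}_B\ \text{ with }B=\neg P_a\wedge\neg D_{a+1}\wedge Z_a .$$

Here $Z_a$ is a conjunction of *side tests*. Each side test must hold at every vector that differs from $q$ by less than 1 on each of $k_0,\dots,k_{m-1}$ and equals $q$ elsewhere.

**Proposition 7.2.** *For every tight cycle, satisfiability is undecidable for formulas built from its operators and the simple operators.*

The idea is to let successive positions use successive operators of the cycle. One position needs a witness satisfying $D_{a+1}$, and the next needs a witness satisfying $P_{a+1}$. These tests are incompatible, so the second witness must come strictly later.

Every cycle of shapes contains a tight cycle for suitable constants. This gives the main theorem.

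**Theorem 7.3 (Dichotomy).** *Let $S$ be a set of shapes over $K$, and let constants be written in binary. Satisfiability for $\mathrm{MITL}(S)$ is EXPSPACE-complete if $\Gamma(S)$ is acyclic, and undecidable otherwise.*

For logics closed under negation, the border is exact even with fixed boxes.

**Corollary 7.4.** *Fix a finite set of boxes, and allow the simple operators together with $\mathcal U_B$ and $\widetilde{\mathcal U}_B$ for each $B$ in the set. Satisfiability is decidable iff none of the boxes is mixed.*

*Moreover, for every mixed box $B$, entailment is undecidable between formulas whose only non-simple operator is $\mathcal U_B$.*

Finally, Theorem 6.1 cannot be obtained from a language-preserving translation into cost automata.

**Corollary 7.5.** *Over two dense costs $\mathsf x,\mathsf y$, no cost automaton accepts exactly the models of $\Box(p\to p_1\,\mathcal U_{\mathsf x>1,\,\mathsf y<1}\,p_2)$.*

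## 8 Conclusion

With several independent dense costs, nonsingularity no longer bounds the number of obligations. If the costs are compared without cycles, a satisfiable formula still has a model with boundedly many obligations. Every set of operator shapes that allows a cycle gives an undecidable logic.

We have not classified fragments that both fix the constants and restrict negation. The simplest open case has $\mathcal U_{[1,2]\times[1,2]}$ as its only non-simple operator. Its graph is cyclic, but it yields no tight cycle. Singular intervals and past operators are also outside our results.

## A Appendix for Section 4

### Proof of Lemma 4.1

Let $P_k$ and $D_k$ be the lower and upper tests of $B$ on cost $k$. We claim that

$$\varphi_1\,\mathcal U_B\,\varphi_2\ \equiv\ \bigwedge_{k,k'\in K}\varphi_1\,\mathcal U_{P_k\wedge D_{k'}}\,\varphi_2 .$$

The implication from left to right is immediate. Suppose the right side holds at $i$. Let $t_k$ be the first $j>i$ satisfying $\varphi_2$ and $P_k(i,j)$. It is no later than any witness of the conjunct $(k,k')$. Hence $D_{k'}(i,t_k)$ holds for every $k'$, and $\varphi_1$ holds strictly between $i$ and $t_k$. By (2), the largest $t_k$ also satisfies every lower test, so it witnesses the left side.

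Negating the equivalence handles $\widetilde{\mathcal U}_B$. In both cases, the two sides contribute the same edges. ∎

### Proof of Lemma 4.4

A request $i$ enters an obligation at position $i$. Until its removal, this obligation $(o,r)$ satisfies $o\le i\le r$. By (2), $P(r,j)$ implies $P(i,j)$, and $D(o,j)$ implies $D(i,j)$.

For an Until, the position of removal is therefore a witness for $i$. The obligation was kept at all positions in between, so they carry $\varphi_1$.

For a dual Until, every $j>i$ up to and including the removal, if there is one, satisfies $P(i,j)$, $D(i,j)$ or $\varphi_2\in H_j$. A later position either follows an occurrence of $\varphi_1$ after $i$, or satisfies $P(i,j)$ by (2). ∎

### Proof of Lemma 4.6

**Part 1.** Let $i\le p<e(i)$. Then $e(i)$ is the least $j>p$ with $P(i,j)$. For $\top$ and $\bot$, this does not depend on $i$. For a test on $k$ with constant $c$, it depends only on $\tau_i(k)$. Since $i=p$ or $P(i,p)$ fails,

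$$\tau_p(k)\ \le\ \tau_i(k)+c\ \le\ \tau_p(k)+c.\tag{3}$$

If $c=0$ or $k$ is discrete, this leaves at most $M+1$ values for $\tau_i(k)$.

**Notation for Parts 2 and 3.** By (2), $e$ is non-decreasing. For a request $i$ of an Until, let $t(i)$ be the first $j\ge e(i)$ with $\varphi_2\in H_j$. Since $\psi$ is honoured, $t(i)$ exists and is a witness for $i$. The function $t$ is non-decreasing too.

**Part 2, Until.** Merge a request $j$ into the last obligation $(o,r)$ exactly when $t(r)=t(j)$. Remove $(o,r)$ at position $t(r)=t(o)$. This is an accepting run.

After position $p$, the values $t(r)$ exceed $p$ and increase strictly along the list. Requests with $e(r)\le p<t(r)$ all have the same value of $t$. Those with $e(r)>p$ have at most $s$ values. So the width is at most $s+1$.

**Part 2, dual Until.** Merge $j$ into the last obligation $(o,r)$ exactly when $e(r)=e(j)$, and remove obligations as early as allowed. Then $e(o)=e(r)$ in every obligation.

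When $(o,r)$ is examined at $j$, no position strictly between $o$ and $j$ carries $\varphi_1$. Since $\psi$ is honoured, we have $P(o,j)$, $D(o,j)$ or $\varphi_2\in H_j$. In the first case $j\ge e(o)=e(r)$, so $P(r,j)$ holds. The run is thus legal. After position $p$, the values $e(r)$ exceed $p$ and increase strictly along the list. So the width is at most $s$.

**Part 3, Until.** Write $x_i$ for the common cost at position $i$. The tests $P$ and $D$ have constants $l$ and $u$, with $1\le l<u$. Merge $j$ into the last obligation $(o,r)$ exactly when $j<t(o)$ and $D(o,t(j))$. Remove $(o,r)$ at position $t(r)$.

Every obligation satisfies $D(o,t(r))$, so the run is legal. The condition $j<t(o)$ allows only finitely many merges per leader, so the run is accepting. Since $t$ is non-decreasing, obligations leave from the front of the list.

Let $o_1,o_2,o_3$ be consecutive leaders in a list. Then $o_2$ failed the merge condition against $o_1$, and $o_3$ failed it against $o_2$. We claim that $x_{o_3}-x_{o_1}\ge1$.

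If $o_2\ge t(o_1)$, then already $x_{o_2}-x_{o_1}\ge l\ge1$. Otherwise $D(o_1,t(o_2))$ fails, so $x_{t(o_2)}-x_{o_1}\ge u$. It then suffices to prove $x_{t(o_2)}-x_{o_3}\le l$. This is clear if $o_3\ge t(o_2)$. If not, $D(o_2,t(o_3))$ fails, so $t(o_3)>t(o_2)>o_3$. As $t(o_2)$ carries $\varphi_2$, the test $P(o_3,t(o_2))$ fails, which gives the inequality.

The first obligation $(o,r)$ of the list satisfies $D(o,t(r))$, with $t(r)$ still in the future. So the costs of all leaders lie in $[x_o,x_o+u]$. By the claim, there are at most $2u+2$ leaders.

**Part 3, dual Until.** Now $P$ has constant $u$ and $D$ has constant $l<u$. Merge $j$ into the last obligation $(o,r)$ exactly when $x_j-x_o<1$. Remove obligations as early as allowed.

Suppose $(o,r)$ is examined at $j$, and both $P(r,j)$ and $D(o,j)$ fail. The tests $P(o,j)$ and $D(r,j)$ cannot both hold, since that would give $x_r-x_o\ge u-l\ge1$. Hence both $P$ and $D$ fail from one of the requests $o,r$. No position strictly between $o$ and $j$ carries $\varphi_1$, so $\varphi_2\in H_j$. The run is thus legal.

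After position $p$, every obligation satisfies $x_p-x_r\le u$, and hence $x_p-x_o<u+1$. The costs of the leaders are at least 1 apart, so there are at most $u+1$ of them. ∎

## B Appendix for Section 5

### Proof of Lemma 5.2

**Construction, (R1) and (R2).** Put $x'_1=x_1$. Suppose that $x'_1,\dots,x'_{j-1}$ satisfy (R1) and (R2). For $i<j$, $o\in L_j$ and $c,c'\in\mathbb Z$, we have

$$x_i+c<x_o+c'\ \Longrightarrow\ x'_i+c<x'_o+c',\qquad\text{and likewise with }\le.\tag{4}$$

For $i<o$ this is (R2), and for $i=o$ it is trivial. For $i>o$, the definition of a pinning gives $o\in L_i$, so it follows from (R1).

Let $G_j=\{x_o+c: o\in L_j,\ c\in\mathbb Z\}$, and define $G'_j$ in the same way from $x'$. By (4), the rule $\pi(x_o+c)=x'_o+c$ defines a strictly increasing bijection $\pi:G_j\to G'_j$. There are two cases.

- *Tied case: $x_j\in G_j$.* Put $x'_j=\pi(x_j)$. Then (R1) holds because $\pi$ is strictly increasing, and (R2) follows from (4).
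- *Free case: $\alpha<x_j<\beta$ for consecutive elements $\alpha,\beta$ of $G_j$.* The numbers $x'_i+c$, with $i<j$ and $c\in\mathbb Z$, have no accumulation point. Choose $x'_j<\pi(\beta)$ so that $[x'_j,\pi(\beta))$ contains none of them. Then $\pi(\alpha)<x'_j<\pi(\beta)$, which gives (R1). If $x_i+c\le x_j$, then $x_i+c<\beta$. By (4), $x'_i+c<\pi(\beta)$, and hence $x'_i+c<x'_j$. This gives (R2).

Taking $c=0$ in (R2) shows that the new sequence is non-decreasing.

**(R3).** Fix $p$ and put $G=G'_{p+1}$. Call a real *old* if it equals $x'_i+c$ for some $i\le p$ and $c\in\mathbb Z$. All elements of $G$ are old. For a real $z$, let $z^+$ be the least element of $G$ with $z^+\ge z$. Call $z$ *good* if $[z,z^+)$ contains no old number. Elements of $G$ are good, and goodness is invariant under integer translations.

We show by induction that $x'_j$ is good for every $j>p$. Each member of $L_j$ belongs to $L_{p+1}$ or lies strictly between $p$ and $j$. So all elements of $G'_j$ are good, which settles the tied case. In the free case, put $z=x'_j$ and $b=\pi(\beta)$. The interval $[z,b)$ contains no old number, so $z^+=b^+$. Since $b$ is good, $[z,z^+)=[z,b)\cup[b,b^+)$ contains no old number either.

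Let $z_1\le z_2$ be old numbers in the same component of $\mathbb R\setminus G$. No good number lies in $[z_1,z_2]$. Hence every $x'_j$ with $j>p$ compares in the same way with $z_1$ and $z_2$.

Now take a lower test with constant $c\le M$, and a position $i\le p<e(i)$, with $e$ computed on the new sequence. By (3), the old number $x'_i+c$ lies in $[x'_p,x'_p+c]$. Both endpoints belong to $G$, because $p\in L_{p+1}$. So $G$ divides this segment into at most $Nc+1$ points and $Nc$ open intervals. The value $e(i)$ depends only on the piece containing $x'_i+c$. The spread is therefore at most $2Nc+1$. ∎

### Proof of Theorem 5.3

Fix a model accepted by $\mathcal A$, an accepting sequence $\rho$ of transitions on it, and an annotation honouring all temporal subformulas. The *level* of a dense cost is the number of vertices on a longest path ending there. Define

$$s_0=2M+1,\qquad s_\ell=2Mn(s_{\ell-1}+1)+1 .$$

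We retime each dense cost once, in order of non-decreasing level. The letters, the annotation and $\rho$ stay fixed. We maintain three invariants:

- $\rho$ is an accepting run of $\mathcal A$;
- all temporal subformulas are honoured;
- on each processed cost of level $\ell$, lower tests with constant at most $M$ have spread at most $s_\ell$.

**Choosing the pinning.** Let $k$ be the next cost, of level $\ell$. Call a temporal subformula *critical* if its test $D$ is a proper test on $k$. Its test $P$ is then of one of three kinds:

- it is not proper;
- it is a proper test on $k$;
- it is a proper test on a cost with an edge to $k$, which has a smaller level and is already processed.

In each case, Lemma 4.6 gives an accepting run of width at most $s_{\ell-1}+1$. Fix one such run for each critical subformula.

Let $L_j$ consist of $j-1$, the leaders present in these runs after position $j-1$, and the last reset position before $j$ of each clock of $\mathcal A$ attached to $k$. For a clock not yet reset, take position 1. A position can become a leader or a reset position only when it is read. So $(L_j)$ is a pinning, and $|L_j|\le n(s_{\ell-1}+1)$. Apply Lemma 5.2 to the coordinate $k$.

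**The invariants are preserved.** The guards along $\rho$ keep their truth values by (R1). The spread bound for $k$ is (R3), and the other costs are unchanged. By (R2), every true instance of a lower test stays true.

The run of a critical subformula evaluates $D(o,j)$ only for $o\in L_j$, and (R1) preserves these values. Its requirements are positive in $P$. So it is still an accepting run, and the subformula is honoured by Lemma 4.4.

For a subformula that is not critical, $D$ does not concern $k$ or has constant 0. Since $j-1\in L_j$, (R1) shows that $k$ pauses on exactly the same steps as before. So all instances of $D$ are unchanged, and positivity in $P$ shows that the subformula stays honoured.

**The final width.** At the end, every test $P$ has spread at most $s_h$. Lemma 4.6 gives accepting runs of width at most $s_h+1$. Since $s_0+1\le4M$ and $s_\ell+1\le3Mn(s_{\ell-1}+1)$, this is at most $W$. ∎

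## C Appendix for Section 6

### Proof of Theorem 6.1

Apply Lemma 4.1, and let $W=(nM)^{O(h+1)}$ be the width given by Theorem 5.3. We describe a cost automaton $\mathcal B$ that simulates $\mathcal A$. It guesses an annotation and, for each temporal subformula, a run of width at most $W$.

For each temporal subformula, $\mathcal B$ has $W$ slots of two clocks, and its state stores the ordered list of occupied slots. Appending an obligation resets both clocks of a free slot. Merging resets the clock for $P$ in the last slot. The tests of Definition 4.3 become guards.

Besides the Büchi condition of $\mathcal A$, we impose one condition for each Until: infinitely often, its list is empty or its first obligation is removed. This holds exactly when every leader eventually leaves. By Lemma 4.4 and Theorem 5.3, $\mathcal B$ is nonempty iff $\mathcal A$ accepts a model of $\varphi$.

Call two clock valuations equivalent if:

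- for each dense cost, their restrictions to its clocks lie in the same region [2];
- for each discrete cost, its clocks agree after capping their values at $M+1$.

Equivalent valuations satisfy the same guards and remain equivalent after resets. An increment of one cost from one valuation can be matched from the other. Since increments of different costs are chosen independently, these matches combine. The equivalence is thus a time-abstract bisimulation, as in [1]. So $\mathcal B$ is nonempty iff its finite quotient has an accepting path.

A node of the quotient can be stored, and an edge checked, in space polynomial in $nW$. We guess an accepting lasso one node at a time and apply Savitch's theorem. For the second problem, apply the same procedure to $\neg\varphi$, whose graph is acyclic of the same height.

Finally, we may take $M\le2^n$, and $h\le n$, which gives EXPSPACE. With unary constants we may take $M\le n$, which gives PSPACE for bounded $h$. ∎

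### Proof of Proposition 6.2

We use the usual encoding of a deterministic machine working in space $2^n$, as in [4]. The word is divided into rows of $2^n$ positions, one row per configuration. An untimed formula of polynomial size maintains an $n$-bit address and the parity of the row. It also fixes the first row and demands acceptance.

To enforce the transition rule, it suffices to have positive occurrences of an operator saying that a propositional formula $\lambda$ holds at the same address in the next row.

**Part 1.** Choose a cost $k$ and require $\Box(\mathbf X_{k\ge1}\top\wedge\mathbf X_{k\le1}\top)$. The operator is $\mathbf F_{2^n-1<k<2^n+1}\,\lambda$.

**Part 2.** Take dense costs $\mathsf x_1,\dots,\mathsf x_n,\mathsf y_1,\dots,\mathsf y_n$, and require each to increase strictly at every step. Let $\langle C\rangle\lambda$ say that some position of the next row, at a distance in $C$, satisfies $\lambda$. Given the current parity, this is a single Until with box $C$. Its left argument excludes the last position of a row of the opposite parity.

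At a position with address $a$, let $\beta_i$ be the literal saying that the $i$th most significant address bit has the value it has in $a$. For $1\le i\le n$, we require

$$\langle \mathsf x_{i-1}\ge1,\ \mathsf x_i\le1\rangle\,\beta_i\qquad\text{and}\qquad\langle \mathsf y_i\ge1,\ \mathsf y_{i-1}\le1\rangle\,\beta_i,$$

omitting the tests on $\mathsf x_0$ and $\mathsf y_0$. Write $a[i]$ for the number formed by the first $i$ bits of $a$.

We show by induction on $i$ that any address $b$ of the next row that passes $\mathsf x_i\ge1$ satisfies $b[i]\ge a[i]$. Let $b'$ witness the first requirement. Then $b'[i-1]\ge a[i-1]$, by induction or trivially, and the $i$th bits agree. So $b'[i]\ge a[i]$. Since $b'$ passes $\mathsf x_i\le1$ and the cost increases strictly, $b\ge b'$. The claim follows.

Symmetrically, the second requirement shows that passing $\mathsf y_i\le1$ implies $b[i]\le a[i]$. Hence $\langle \mathsf x_n\ge1,\ \mathsf y_n\le1\rangle\lambda$ can be witnessed only at address $a$.

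Conversely, if every cost increases by $2^{-n}$ at each step, address $a$ of the next row passes all these tests. This gives the required operator. The graph is the path $\mathsf x_1\to\dots\to\mathsf x_n\to\mathsf y_n\to\dots\to\mathsf y_1$. ∎

## D Appendix for Section 7

### Proof of Proposition 7.2

An *incrementing counter machine* has finitely many states and counters $0,\dots,d-1$, with $d\ge1$. Each transition increments, decrements or zero-tests one counter. A run is an infinite path of transitions from the initial state, together with vectors $v_0=0,v_1,\dots$ in $\mathbb N^d$, such that:

- $v_{t+1}(c)\ge v_t(c)+\delta_t(c)$, where $\delta_t(c)\in\{-1,0,1\}$ is the effect of transition $t$ on counter $c$;
- $v_t(c)=0$ if transition $t$ zero-tests $c$.

A run is accepting if it visits final states infinitely often. The existence of an accepting run is $\Pi^0_1$-complete [8, Theorem 2.9(b)]. We reduce from this problem.

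**The untimed format.** The word consists of blocks $b=0,1,\dots$. Block $b=td+c$, with $0\le c<d$, encodes $v=v_t(c)$. Its positions are numbered $0,\dots,v+1$ and labelled as follows.

- Position 0 is the *start* and position $v+1$ is the *end*.
- Positions $1,\dots,v$ are *targets*.
- Positions $0,\dots,v+\delta_t(c)-1$ are *sources*.
- Position $p$ has *colour* $p\bmod m$.
- Every position carries $b\bmod 2d$ and the transition taken at step $t$.

We require that the transitions form an accepting path. The first $d$ blocks and all zero-tested blocks must have no targets. These conditions are $\omega$-regular. Using auxiliary propositions for the states of a Büchi automaton, we can compute an untimed formula $\chi$ whose models carry exactly these label sequences.

Such a sequence encodes an accepting run iff

$$\text{for every } b,\text{ block } b+d \text{ has at least as many targets as block } b \text{ has sources.}\tag{5}$$

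**The formula.** At a position of block $b$, let $\mathit{start},\mathit{tgt},\mathit{end}$ denote the corresponding labels of blocks numbered $b+d$ modulo $2d$. For $\lambda$ among these three, put $\langle C\rangle\lambda=(\neg\mathit{end})\,\mathcal U_C\,\lambda$. This says that some $\lambda$-position of block $b+d$ is at a distance in $C$.

If $O_a=\mathcal U_B$, put $\Phi_a=\langle B\rangle\mathit{tgt}$. If $O_a=\widetilde{\mathcal U}_B$, put

$$\Phi_a=\neg\langle B\rangle\mathit{tgt}\ \wedge\ \langle P_a\rangle\mathit{tgt}\ \wedge\ \langle D_{a+1}\rangle\mathit{tgt}\ \wedge\bigwedge_{T\text{ in }Z_a}\big(\langle T\rangle\mathit{start}\wedge\langle T\rangle\mathit{end}\big).$$

In both cases, $O_a$ is the only non-simple operator in $\Phi_a$. Let $\Phi$ be the conjunction of $\chi$ with two further conditions.

1. Every source of colour $a$ satisfies $\Phi_a$.
2. Every position of colour $a$ that is not an end satisfies $\neg\mathbf X_{k_{a'}>0}\top$ for all $a'\ne a$.

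By the second condition, a step inside a block changes at most one cost of the cycle.

**From a model to a run.** Let $i$ be a source of colour $a$ in block $b$. We claim that some target $t_i$ of block $b+d$ satisfies both $P_a(i,t_i)$ and $D_{a+1}(i,t_i)$. If $O_a$ is an Until, this is immediate.

Suppose $O_a$ is a dual Until, and measure all distances from $i$. The side tests hold at the start and the end of block $b+d$, and hence at every target. By the first conjunct of $\Phi_a$, every target therefore satisfies $P_a$ or $D_{a+1}$. Let $j$ be the first target satisfying $P_a$, which exists by the second conjunct.

- If $j$ is the first target of the block, it satisfies $D_{a+1}$ by the third conjunct and (2).
- Otherwise $j-1$ is a target that fails $P_a$, so it satisfies $D_{a+1}$. The step to $j$ changes $k_a$, so it leaves $k_{a+1}$ unchanged. Hence $j$ satisfies $D_{a+1}$ too.

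This proves the claim.

If $i+1$ is also a source of block $b$, its colour is $a+1$, so $P_{a+1}(i+1,t_{i+1})$ holds. By (2), $D_{a+1}(i+1,t_i)$ holds as well. These two tests have the same constant and one is strict, so $t_{i+1}>t_i$. Distinct sources thus have distinct targets, and (5) follows.

**From a run to a model.** Take the label sequence of an accepting run. Put $g(z)=\frac{z}{d(1+z)}$, which is strictly increasing from $[0,\infty)$ into $[0,1/d)$. Let $s_a(p)$ count the numbers in $\{0,\dots,p-1\}$ congruent to $a$ modulo $m$. At position $p$ of block $b$, give $k_a$ the value

$$\frac bd\,q(k_a)+g\big(s_a(p)+2^{-b}\big).$$

Give each other cost $k$ the value $\lfloor b/d\rfloor\,q(k)$. Since $q(k_a)\ge1$, all costs are non-decreasing. Discrete costs are integral, dense costs diverge, and the second condition of $\Phi$ holds.

The distance from a position of block $b$ to a position of block $b+d$ differs from $q$ by less than 1 on each cost of the cycle, and equals $q$ elsewhere. So it passes all side tests.

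Let $p$ be a source of colour $a$ in block $b$. By (5), position $p+1$ of block $b+d$ is a target. We have $s_a(p+1)=s_a(p)+1$ and $s_{a+1}(p+1)=s_{a+1}(p)$, and also

$$1+2^{-b-d}>2^{-b}>2^{-b-d}.$$

So the distance to this target exceeds $q(k_a)$ on $k_a$, and is below $q(k_{a+1})$ on $k_{a+1}$. This target satisfies both $P_a$ and $D_{a+1}$. Earlier targets satisfy $D_{a+1}$, and later targets satisfy $P_a$. Hence $\Phi_a$ holds in either of its forms, and the word is a model of $\Phi$. ∎

### Proof of Theorem 7.3

The acyclic case follows from Theorem 6.1 and Proposition 6.2(1).

Otherwise, take a simple cycle $k_0\to\dots\to k_{m-1}\to k_0$ in $\Gamma(S)$. The graph has no loops, so $m\ge2$. Let $q$ be constantly 2, let $P_a$ be $k_a>2$, and let $D_a$ be $k_a<2$.

For each edge $k_a\to k_{a+1}$, choose a shape in $S$ that contributes it. Instantiate the two bounds responsible for the edge by $P_a,D_{a+1}$ for an Until, and by $\neg P_a,\neg D_{a+1}$ for a dual Until. Instantiate every other lower bound of the shape by $k\ge1$, and every other upper bound by $k\le3$.

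All intervals are nonsingular, and the resulting operators form a tight cycle. Proposition 7.2 applies. ∎

### Proof of Corollary 7.4

If no box is mixed, the graph has no edges and Theorem 6.1 applies.

Let $B$ be mixed, with a proper lower test $P_0$ on $k_0$ and a proper upper test $D_1$ on $k_1\ne k_0$. Put $D_0=\neg P_0$ and $P_1=\neg D_1$. Let $q(k_0)$ and $q(k_1)$ be the constants of these tests. For each other cost, choose $q(k)\in B(k)$, positive if $k$ is dense and integral if $k$ is discrete.

The intervals $B(k_0)$ and $B(k_1)$ have length at least 1, so the remaining tests of $B$ qualify as side tests. Hence $O_0=\mathcal U_B$ and $O_1=\widetilde{\mathcal U}_B$ form a tight cycle, and satisfiability is undecidable.

Write the formula $\Phi$ of the reduction as $\alpha\wedge\beta$, where $\beta$ collects the requirements on sources of colour 1. The only non-simple operator in $\alpha$ and in $\neg\beta$ is $\mathcal U_B$. Moreover, $\alpha$ entails $\neg\beta$ iff $\Phi$ is unsatisfiable. ∎

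### Proof of Corollary 7.5

Suppose such an automaton exists. Exchanging the two costs gives one for the box $(\mathsf y>1,\ \mathsf x<1)$. The two Until operators form a tight cycle with $q=(1,1)$.

For this cycle, $\Phi$ is the conjunction of a formula with only simple operators and finitely many instances of the two formulas just considered. In each instance, propositional formulas replace $p,p_1,p_2$. Cost automata are effectively closed under such substitutions and under intersection. We could therefore compute one cost automaton for all the instances. Theorem 6.1 would then decide whether $\Phi$ is satisfiable, contradicting the reduction in Proposition 7.2. ∎
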